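# Active Learning on Weighted Graphs Using the Zero Crossings of $p$-Harmonic Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the boundary of a binary graph signal can be found quickly by sampling where a smooth reconstruction changes sign. The weighted $S^2$ algorithm does this for the reconstruction of least maximum slope, and it finds a cut edge with logarithmically many samples. It is shown that the guarantee fails for the $p$-harmonic reconstruction at every fixed $1<p<\infty$, however the sign change is chosen. On unweighted graphs with $M$ edges and one cut edge, the best rule needs $\Theta(M^{1/(pq)})$ samples in the worst case, where $1/p+1/q=1$. The ordinary Laplacian has the largest exponent, $1/4$. On weighted graphs the exponent becomes $1/(p+1)$, which is tight up to a logarithmic factor. Logarithmic search is recovered at both ends of the range, when $p$ is very large or very close to $1$.

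**Keywords:** active learning on graphs, uncertainty sampling, $p$-Laplacian, sampling complexity

## 1. Introduction

This paper concerns the recovery of a signal $f:V\to\{-1,+1\}$ on a connected graph $G=(V,E)$ from a few adaptively chosen samples. Each of the $M$ edges has a length $l_e>0$, the reciprocal of its similarity weight. The task is to find the *cut edges*, whose ends have opposite labels.

Two ways of steering samples toward the cut are in common use. The first *bisects a path* between oppositely labeled samples [2, 3]. The weighted $S^2$ algorithm of En Gad, Gadde, Avestimehr and Ortega [1] samples the node nearest to the midpoint of a shortest such path, with the midpoint measured by length. The second *interpolates* the known labels over the whole graph, usually by minimizing the Laplacian quadratic form [4], and samples near the resulting decision boundary. Uncertainty sampling is the standard example.

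The use of lengths in [1] connects the two. On a path graph, the midpoint by length is exactly the zero of the Laplacian interpolant. This raises a question. *Is the shortest path needed, or can a suitable choice among the sign changes of the interpolant search equally fast on every graph?*

The main contribution of this paper is an answer for the whole family of $p$-harmonic interpolants, in which $p=2$ is the Laplacian and $p=\infty$ gives weighted $S^2$. Call a sampling method a *crossing rule* if it samples only the ends of edges on which the interpolant changes sign. Let $q=p/(p-1)$. Let $\Lambda$ be the initial distance between opposite labels, divided by the length of the shortest cut edge. The table gives the worst-case cost of finding a single cut edge. The weighted entries for finite $p$ are tight up to a factor $\log\Lambda$.

| Method | Unweighted graphs | Weighted graphs |
|---|---|---|
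| Best crossing rule, fixed $p$ | $\Theta(M^{1/(pq)})$ | $\min\{M^{1/(p+1)},\Lambda^{1/q}\}$ |
| Best crossing rule, $p=2$ | $\Theta(M^{1/4})$ | $\min\{M^{1/3},\Lambda^{1/2}\}$ |
| $S^2$ methods [1, 2] | $O(\log M)$ | $O(\log\Lambda)$ |

Two features of the result deserve mention.

1. The lower bounds hold even for a rule that knows $f$. No better ranking of the sign changes can avoid them.
2. The exponent $1/(pq)$ is symmetric in $p$ and $q$. It vanishes in the shortest-path limit $p\to\infty$ and in the minimum-cut limit $p\to1$. We obtain logarithmic search near both limits. We also show that a polylogarithmic guarantee requires $\max\{p,q\}=\Omega(\log M/\log\log M)$.

The closest earlier results concern online prediction. Herbster, Lever and Pontil [7] showed that Laplacian interpolation can make order $\sqrt{|V|}$ mistakes on a simple signal. There an adversary orders the nodes, whereas here the learner does. Herbster and Lever [6] introduced $p$-harmonic interpolation for online prediction and found that $p$ near $1$ gives a logarithmic dependence on the diameter. Charging errors to the growth of a seminorm is the method of that literature. Our Lemma 1 sharpens it, and reduces their quadratic dependence on the cut size to a linear one.

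Our hard instances exploit the known tendency of interpolants to form spikes around the labels [10, 11]. Miller and Calder [9] correct this tendency by reweighting, and prove exploration guarantees for uncertainty sampling in a continuum limit. We know of no earlier lower bound for all crossing rules.

## 2. Crossing Rules for Weighted Graphs

We first restate weighted $S^2$ in terms of interpolation, and then pass to finite $p$.

### 2.1. The Weighted $S^2$ Algorithm

Let $L$ be the set of sampled nodes. The *remaining graph* $G_L$ is obtained by deleting every edge with both ends in $L$. A cut edge is *discovered* once it has been deleted. An *open path* is a path in $G_L$ from a positive sample to a negative sample. Let $d=d(L)$ be the length of a shortest open path. The interior nodes of such a path are unsampled.

Weighted $S^2$ samples at random until an open path exists, and then bisects a shortest one. A *run* is a sequence of steps that starts when an open path exists and ends when a new cut edge is discovered. Once every connected component of equally labeled nodes contains a sample, open paths exist until the whole cut is discovered. We keep the random phase unchanged and study only the runs.

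The least maximum slope of an extension of the labels to $G_L$ is $2/d$. Every extension attaining it is therefore linear in length along a shortest open path; see [8] for this view of Lipschitz extension. Such an extension changes sign on the edge containing the midpoint, and weighted $S^2$ samples an end of that edge.

### 2.2. Generalization to Finite $p$

For $1<p<\infty$, define the energy of $g:V\to\mathbb R$ by
$$\mathcal E(g)=\sum_{e=\{u,v\}\in E}\frac{|g(u)-g(v)|^p}{l_e^{\,p-1}}.$$
The *$p$-harmonic interpolant* $h=h_L$ is the unique minimizer of $\mathcal E$ that agrees with $f$ on $L$. For $p=2$, the energy is the Laplacian quadratic form with weights $1/l_e$.

An edge $\{u,v\}$ of $G_L$ is *crossing* if $h(u)h(v)\le0$. At each step, a **crossing rule** chooses a crossing edge, samples one or both of its unsampled ends, and recomputes $h$. To *probe* an edge means to sample all of its unsampled ends.

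Uncertainty sampling, which picks an unsampled node of least $|h|$, is a crossing rule when ties are broken suitably. This is clear if the least value $\mu$ is $0$ or $1$. Otherwise, suppose by symmetry that $\{h=\mu\}$ is nonempty. By the maximum principle, some node of this set has a lower neighbor, and that neighbor has $h\le-\mu$.

Two rules will attain our lower bounds. For $0<x\le\infty$, give each edge the *truncated length* $\min\{l_e,x\}$, and let $d_x$ be the least truncated length of an open path. Orient a path attaining $d_x$ from its positive end to its negative end. It has a *descending* edge $(u,v)$, meaning that $h(u)\ge0\ge h(v)$. Both rules probe such an edge.

A probe *fails* if it discovers no cut edge. In that case $f(u)=f(v)$. If this label is $+1$, the *advance* of the probe is the truncated length of the path from its positive end to $v$. If it is $-1$, the advance is the truncated length from $u$ to the negative end.

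The **path rule** always uses $x=\infty$. The **truncated rule** lowers $x$ as follows.

> **Algorithm 1: one run of the truncated rule**
>
> **Inputs:** graph $G$, sampled set $L$, exponent $p$.
>
> 1. Set $K=\lceil 24\,(M/(p-1))^{1/(p+1)}\rceil$ and $x=d(L)/(2K)$.
> 2. Probe a descending edge on an open path of truncated length $d_x$.
> 3. If a new cut edge is discovered, stop.
> 4. If $K$ probes of advance less than $x$ have been made with the present value of $x$, halve $x$.
> 5. Return to line 2.

## 3. Analysis of Crossing Rules

### 3.1. Notation

As in [1], $C$ is the set of cut edges, $\partial C$ is the set of their ends, $l_{\rm cut}$ is the least length of a cut edge, and $l_n$ is the diameter of $G$. For a run, let $\Lambda=d/l_{\rm cut}\ge1$, evaluated at its start. A subscript $p$ on $O$, $\Omega$ or $\Theta$ allows constants that depend only on $p$.

For an oriented edge $e=(u,v)$, write $\Delta_eg=g(u)-g(v)$ and $\nabla_eg=\Delta_eg/l_e$. The *current* of $h$ on $e$ has magnitude $|\nabla_eh|^{p-1}$ and runs from the higher end to the lower end. Let $\mathcal E_L=\mathcal E(h_L)$, and let $\mathcal R_L$ be the part of $\mathcal E_L$ carried by the edges of $G_L$. We use three elementary facts.

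- **(F1)** We have $|h|\le1$, by truncation. The current is conserved at every unsampled node, by first-order optimality.
- **(F2)** $\mathcal E_L$ does not decrease as $L$ grows, and $\mathcal R_L\le\mathcal E_L\le\mathcal E(f)=2^p\sum_{e\in C}l_e^{1-p}$.
- **(F3)** $h_L$ also minimizes the energy on $G_L$. The difference $\mathcal E_L-\mathcal R_L$ changes only when a cut edge is discovered.

### 3.2. Energy Gain

Put
$$\gamma=\frac{p-1}{18\cdot12^{p-1}}.$$
The next lemma shows that a label contradicting $h$ adds much energy if it lies close to an earlier sample. The gain does not depend on how much energy is already present.

**Lemma 1.** *Let $g$ agree with $f$ on $L$. Suppose that $|g(u)-h_L(u)|\ge1$ at a node $u$ within distance $x$ of $L$. Then $\mathcal E(g)-\mathcal E_L\ge\gamma x^{1-p}$.*

*Proof.* Let $\delta=g-h$, and assume by symmetry that $\delta(u)\ge1$. Let $\varphi(s)=|s|^p$ and
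$$\Psi(y,s)=\varphi(y)-\varphi(s)-\varphi'(s)(y-s)\ge0.$$
Since $\delta$ vanishes on $L$ and the current is conserved elsewhere, the linear terms sum to zero. Hence
$$\mathcal E(g)-\mathcal E_L=\sum_e l_e\,\Psi(\nabla_eg,\nabla_eh).\tag{1}$$

Follow a shortest path from $u$ toward $L$, and stop at the first node where $\delta<1/2$. Call this segment $S$, and set $\sigma=1/(12x)$. We must show that (1) is at least $(p-1)\sigma^{p-1}/18$.

*Case 1: $|\nabla_eh|\le\sigma$ on all edges of $S$.* For $|s|\le\sigma$ we have
$$\Psi(y,s)\ge p(2^{p-1}-1)\sigma^{p-1}(y-s-3\sigma).$$
This is trivial if $y-s\le3\sigma$. Otherwise $y>2\sigma$, and it follows by restricting the integral $\Psi(y,s)=\int_s^y(\varphi'(r)-\varphi'(s))\,dr$ to $[2\sigma,y]$.

Along $S$, we have $\sum l_e\nabla_e\delta\ge1/2$ and $\sum3\sigma l_e\le1/4$. Thus (1) is at least
$$\tfrac14p(2^{p-1}-1)\sigma^{p-1}\ge\tfrac{\ln2}{4}(p-1)\sigma^{p-1},$$
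which suffices.

*Case 2: some edge of $S$ has $|\nabla_eh|>\sigma$.* The first end $v$ of this edge has $\delta(v)\ge1/2$, so it is unsampled. The current is acyclic. By (F1), it decomposes into downhill paths $P$ from positive to negative samples, with weights $\mu_P$. The paths through $v$ have total weight at least $\sigma^{p-1}$.

Let $\Phi(r)=|1+r|^p-1-pr$. This function is convex and nonnegative, and $\Phi(0)=0$. Dropping the edges without current from (1) gives
$$\mathcal E(g)-\mathcal E_L\ge\sum_P\mu_P\sum_{e\in P}\Delta_eh\;\Phi\!\left(\frac{\Delta_e\delta}{\Delta_eh}\right).$$
Consider a path through $v$, and keep only its part after $v$. On this part the drops of $h$ sum to some $b\in(0,2]$, and the drops of $\delta$ sum to $\delta(v)$. By Jensen's inequality, the inner sum is at least
$$b\,\Phi(\delta(v)/b)\ge2\Phi(1/4).$$
Finally, $\Phi(1/4)=(5/4)^p-1-p/4$ is convex in $p$. It vanishes at $p=1$, where its derivative is $\frac54\ln\frac54-\frac14>\frac1{36}$. Therefore $2\Phi(1/4)\ge(p-1)/18$. ∎

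### 3.3. Query Complexity

A *single-cut instance* consists of a graph, a signal with exactly one cut edge, and one initial sample of each label. Its cost is the number of further samples taken until that edge is discovered.

**Theorem 1.** *Fix $1<p<\infty$, and let $M,\Lambda\ge2$. Consider the least worst-case cost of a crossing rule over single-cut instances with at most $M$ edges.*

*(a) For unweighted graphs, this cost is $\Theta_p(M^{1/(pq)})$.*

*(b) For weighted graphs with $d/l_{\rm cut}\le\Lambda$, it is*
$$\Omega_p\big(\min\{M^{1/(p+1)},\ \Lambda^{1/q}\}\big)\quad\text{and}\quad O_p\big(\min\{M^{1/(p+1)}\log\Lambda,\ \Lambda^{1/q}\}\big).$$

The lower bounds are proved in Section 4. The upper bounds come from the following theorem, which allows any number of cut edges.

**Theorem 2.** *For every graph, every signal and every $1<p<\infty$, the following hold.*

*(i) A run of the path rule takes $O_p(|C|^{1/p}\Lambda^{1/q})$ samples.*

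*(ii) On an unweighted graph, all runs of the path rule together take $O_p(|C|\,M^{1/(pq)})$ samples.*

*(iii) A run of the truncated rule takes at most $6K\big(1+\log_2\Lambda+\frac{\log_2K}{p-1}\big)$ samples.*

*(iv) For any rule that probes crossing edges, the probes take a total of at most*
$$|\partial C|+\frac{72}{p-1}\sum_{e\in C}\left(\frac{24\,l_n}{l_e}\right)^{p-1}\quad\text{samples}.$$

The proof weighs two kinds of progress. A failed probe either shortens the open path substantially or adds energy. The second outcome cannot recur often while the open path is long, because the remaining graph then holds little energy. The next two lemmas make this precise.

**Lemma 2.** *A failed probe of advance $a$ lowers $d_x$ by at least $a$ and leaves an open path. If $a<x$, it also raises both $\mathcal E_L$ and $\mathcal R_L$ by at least $\gamma a^{1-p}$.*

*Proof.* By symmetry, suppose that $f(u)=f(v)=+1$. Then $v$ is an interior node of the path, so it was unsampled. The part of the path from $v$ to the negative end is not a single edge, since that would be a newly discovered cut edge. It is therefore an open path, and it is shorter by $a$.

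If $a<x$, no edge before $v$ is truncated. So $v$ was within distance $a$ of $L$. The interpolant at $v$ moves from a value at most $0$ to $1$, and Lemma 1 and (F3) apply. ∎

**Lemma 3.** *If an open path exists and $x<\infty$, then $\mathcal R_L\le Mx\,(2/d_x)^p$.*

*Proof.* Let $\rho(v)$ be the truncated distance in $G_L$ from $v$ to the positive samples, possibly infinite. The function $g=\max\{-1,\,1-2\rho/d_x\}$ agrees with $f$ on $L$. Its energy on an edge $e$ of $G_L$ is at most
$$(2/d_x)^p\min\{l_e,x\}^p\,l_e^{1-p}\le x(2/d_x)^p.$$
Sum over the edges and use (F3). ∎

*Proof of Theorem 2.* Each probe takes at most two samples, so we count probes.

(i) Let $y=l_{\rm cut}(\Lambda/|C|)^{1/p}$. By Lemma 2, at most $\Lambda l_{\rm cut}/y=|C|^{1/p}\Lambda^{1/q}$ failed probes have advance at least $y$. By Lemma 2 and (F2), the other failed probes number at most
$$\frac{2^p}{\gamma}|C|\left(\frac y{l_{\rm cut}}\right)^{p-1}=\frac{2^p}{\gamma}|C|^{1/p}\Lambda^{1/q}.$$

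(ii) Put $Q=M^{1/(pq)}$, $y=M^{1/p^2}$ and $D_0=M^{1/p}$, so that
$$y^{p-1}=D_0/y=(M/D_0)^{1/p}=Q.$$
There are at most $|C|$ runs. By Lemma 2 and (F2), they contain at most $2^p|C|Q/\gamma$ failed probes of advance less than $y$ in total. In each run, at most $Q$ failed probes of advance at least $y$ are made while $d\le D_0$.

It remains to count the failed probes of one run that are made while $d>D_0$. Since $d\le M$, we may group them by the ranges $D<d\le2D$, where $D=2^jD_0<M$ and $j\ge0$. For one such range, let
$$J=(M/D)^{1/p}=2^{-j/p}Q>1.$$
At most $J+1$ probes in this range have advance at least $D/J$. Each of the others raises $\mathcal R_L$ by at least $\gamma(D/J)^{1-p}$. Lemma 3 with $x=1$ gives $\mathcal R_L\le M(2/D)^p$ as long as $d>D$. Hence there are at most $1+2^pJ/\gamma$ of these other probes. Summing over $j$ gives $O_p(Q)$ probes per run.

(iii) The choice of $K$ ensures that
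$$2^pM\le\gamma K^{p+1}.\tag{2}$$
Call the probes made with one value of $x$ a *phase*. We claim that $d_x\le2Kx$ at the start of every phase. This holds initially. If a phase ends with a halving, Lemmas 2 and 3 give
$$K\gamma x^{1-p}\le\mathcal R_L\le Mx(2/d_x)^p.\tag{3}$$
By (2), this implies $d_x\le Kx$. Hence $d_{x/2}\le2K(x/2)$, which proves the claim.

A phase thus has fewer than $2K$ failed probes of advance at least $x$, and at most $3K$ probes in all.

To count the phases, combine the left inequality of (3) with (F2) and (2):
$$K\gamma x^{1-p}\le2^pM\,l_{\rm cut}^{1-p}\le\gamma K^{p+1}l_{\rm cut}^{1-p}.$$
So $x$ can be halved only when $x\ge l_{\rm cut}K^{-q}$. Since $x$ starts at $\Lambda l_{\rm cut}/(2K)$, there are at most $\log_2(\Lambda K^{q-1})$ halvings. The bound follows because $q-1=1/(p-1)$.

(iv) If the probed edge is a cut edge, the new samples belong to $\partial C$. Otherwise one of its ends $v$ has $f(v)h(v)\le0$, and Lemma 1 gives an energy gain of at least $\gamma l_n^{1-p}$. By (F2), the number of probes of this second kind is at most
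$$\frac{2^p}{\gamma}\sum_{e\in C}\left(\frac{l_n}{l_e}\right)^{p-1}=\frac{36}{p-1}\sum_{e\in C}\left(\frac{24\,l_n}{l_e}\right)^{p-1}.\qquad∎$$

Theorem 2 yields two logarithmic regimes.

- If $p\ge\max\{2,\log_2M\}$, then $K\le48$. Part (iii) gives $O(1+\log\Lambda)$ samples per run, the same order as weighted $S^2$.
- If $p=1+1/\ln(24\,l_n/l_{\rm cut})$, part (iv) gives $|\partial C|+O(|C|\log(24\,l_n/l_{\rm cut}))$ samples in total, whichever crossing edges are probed.

The count in (iv) also bounds the mistakes of $\operatorname{sign}h$ after the first label, when the nodes arrive in an arbitrary order. On unweighted graphs it gives $O(|C|\log(2l_n))$ mistakes, where the bound of [6] for this predictor is quadratic in $|C|$. Logarithmic bounds linear in $|C|$ were already known for other predictors [7].

## 4. Hard Instances

We build a graph in which the current from each sample spreads out quickly. The region $\{h\ge0\}$ then grows slowly, and a crossing rule cannot sample beyond its neighbors.

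**Theorem 3.** *Let $1<p<\infty$, and let $k\ge2$ be an integer. There are a weighted single-cut instance with $M\le4k^{p+1}$ and $\Lambda\le3k^q$, and an unweighted one with $M\le8k^{pq}$, on which every execution of every crossing rule costs at least*
$$\frac{k}{8(12p)^p}.$$

Choose $W=2^m$ with $k^p\le W<2k^p$, and let $x=\lceil k^{1/(p-1)}\rceil$. The *junctions* are a node $z$ and the pairs $(i,a)$, with layer $1\le i\le k$ and $a\in\{0,1\}^m$. They are joined by *links*, in the pattern of a de Bruijn graph:

- For $i<k$, link $(i,a_1\cdots a_m)$ to $(i+1,a_2\cdots a_m0)$ and to $(i+1,a_2\cdots a_m1)$.
- Link every junction of layer $k$ to $z$.

A link leaving layer $i$ has *level* $i$. In the weighted instance, a link is one edge of length $x$. In the unweighted instance, it is a path of $x$ edges.

Attach a further node $t$ to $z$ by an edge of length $1$. Set $f(t)=-1$ and $f=+1$ elsewhere. The initial samples are $t$ and a junction $s$ of layer $1$.

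There are fewer than $2kW$ links, and $\Lambda=kx+1$. The size bounds follow from $x\le2k^{1/(p-1)}$ and the identity $pq=p+1+1/(p-1)$.

**Lemma 4.** *Under any crossing rule, the set $A=\{v:h_L(v)\ge0\}$ is always connected and contains $s$.*

*Proof.* Every connected component of $A$ sends a positive current along each edge leaving it. By (F1), it must contain a sample, and this sample is positive. This proves the lemma at the start.

Suppose that a step enlarges $L$ to $L'$. All new labels are $+1$, so the set $B=\{h_L>h_{L'}\}$ is disjoint from $L'$. On each edge leaving $B$, the signed outward current of $h_L$ strictly exceeds that of $h_{L'}$. Both net outflows are zero by (F1). Since $G$ is connected, $B$ is empty. Thus $A$ only grows.

Each new sample lies in the old set $A$ or is adjacent to it. So the old set together with the new samples is connected. This union contains all positive samples, and hence meets every component of the new set $A$. It is also contained in the new set, which is therefore connected. ∎

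*Proof of Theorem 3.* Consider the first time at which $A$ contains a junction of layer $k$. By Lemma 4, this time comes before $z$ is sampled, and every positive sample taken so far lies on a link of level less than $k$. Let $N$ be the number of these samples, including $s$. Since $z$ must still be sampled, the cost is at least $N$. We may assume that $N\le k/(8\cdot4^p)$, as otherwise we are done.

We first bound the energy from above. For each positive sample, choose a link of level less than $k$ that contains it, and mark both ends of that link. This marks at most $2N$ junctions, each lying on at most four links.

Let $g=+1$ on the marked junctions and $g=-1$ on the other junctions and on $t$. Extend $g$ linearly along the links. Then $g$ agrees with $f$ on $L$, so
$$\mathcal E_L\le8N\,2^px^{1-p}\le2^{-p},\tag{4}$$
where the last step uses $x^{p-1}\ge k$. The edge $\{z,t\}$ alone has energy $(h(z)+1)^p$. Hence $h(z)\le-1/2$.

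Let $\alpha_i$ be the $\ell_p$ norm of the vector of end-to-end differences of $h$ over the links of level $i$. By Jensen's inequality, a link with difference $\Delta$ has energy at least $|\Delta|^px^{1-p}$. So (4) gives
$$\sum_{i=1}^k\alpha_i^p\le8\cdot2^pN.\tag{5}$$

We now bound the $\alpha_i$ from below, by the standard device of averaging over random paths [12]. By Lemma 4, each layer $j$ contains a junction $v_j$ with $h(v_j)\ge0$. Walk from $v_j$ to $z$, choosing a uniformly random outgoing link at each step.

The position of the walk in layer $i\ge j$ is uniform over $\min\{2^{i-j},W\}$ junctions. The link that it uses at level $i$ is therefore uniform over at least that many links. By Hölder's inequality, the expected absolute difference of $h$ on this link is at most
$$\alpha_i\min\{2^{i-j},W\}^{-1/p}\le\alpha_i\left(2^{-(i-j)/p}+\frac1k\right).$$
Consequently,
$$\frac12\le h(v_j)-h(z)\le\sum_{i=j}^k\alpha_i\left(2^{-(i-j)/p}+\frac1k\right).$$

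Sum over $j$, and use $\sum_{r\ge0}2^{-r/p}\le2p$. Hölder's inequality and (5) then give
$$\frac k2\le3p\sum_{i=1}^k\alpha_i\le3p\,k^{1/q}(8\cdot2^pN)^{1/p}.$$
This rearranges to $N\ge k/(8(12p)^p)$. ∎

The obstruction persists if the rule may sample in a band around the decision boundary. Fix $0\le\tau<1$, and allow any sample in or adjacent to $\{h\ge-\tau\}$. The same proof, with this set in place of $A$, loses only a factor $(1-\tau)^p$. The classes can also be balanced by attaching a negatively labeled path to $t$, since $h=-1$ throughout that path.

*Proof of Theorem 1.* For the lower bounds, apply Theorem 3 with
$$k=\lfloor(M/8)^{1/(pq)}\rfloor\quad\text{in (a)},\qquad k=\lfloor\min\{(M/4)^{1/(p+1)},(\Lambda/3)^{1/q}\}\rfloor\quad\text{in (b)}.$$
If $k<2$, the claimed bound is a constant, and a path with two edges suffices.

The upper bound in (a) is Theorem 2(ii). For (b), use the path rule if $\Lambda^{1/q}\le M^{1/(p+1)}\log_2\Lambda$, and apply Theorem 2(i). Otherwise $\log K=O_p(\log\Lambda)$, and Theorem 2(iii) gives the bound. ∎

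The constant in Theorem 3 deteriorates as $p$ grows. A denser graph gives a bound that is uniform in $p$.

**Proposition 1.** *For $p\ge2$ and every integer $k\ge2$, there is a weighted single-cut instance with $M\le(10k)^{2p+1}$ and $\Lambda\le M^2$ on which every crossing rule costs at least $k$.*

*Proof.* Take $k$ layers of $W=\lceil9(4k)^p\rceil$ nodes. Join consecutive layers completely by edges of length $x$, where $x^{p-1}=2\cdot8^pkW$. Join layer $k$ to $z$, and $z$ to $t$, by edges of length $1$. The signal and the initial samples are as before. Then $W^2\le M\le kW^2$ and $\Lambda\le kx\le W^3$, which give the size bounds.

Suppose that there are $N<k$ positive samples, all in the first $N$ layers. The function equal to $+1$ on them and $-1$ elsewhere shows that
$$\mathcal E_L\le2kW\,2^px^{1-p}=4^{-p}.$$
So $h$ changes by at most $1/4$ on each unit edge. Hence $h\le-1/2$ at $z$ and on layer $k$.

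By symmetry and uniqueness, the unsampled nodes of a layer share one value of $h$. Each layer has at least $W/2$ of them. If this value were nonnegative in some layer, the edges between unsampled nodes would have energy at least $(W/2)^2\,2^{-p}(kx)^{1-p}$. That would force $W\le8(4k)^p$, which is false.

Thus every crossing edge has a positive sample as one end. The next step samples a single node, which lies in the first $N+1$ layers. By induction, $k-1$ steps pass without $z$ being sampled. ∎

Use Theorem 3 for $p\le2$ and Proposition 1 for $p\ge2$. For every $p$, the worst-case cost over instances with $\Lambda\le M^2$ is then at least
$$c\,M^{1/(3\max\{p,q\})},$$
where $c>0$ is an absolute constant. A polylogarithmic guarantee therefore requires $\max\{p,q\}=\Omega(\log M/\log\log M)$. Bisecting a path solves all of these instances with $O(\log M)$ samples.

## 5. Conclusions

The paper places weighted $S^2$ at one end of a family of rules that sample where an interpolant changes sign. For each fixed $p$, the worst-case cost of finding one cut edge is determined up to constants on unweighted graphs, and up to a logarithm on weighted graphs. The cost is polynomial in both cases. Hence the bisection stage of a method such as the hybrid of [1] loses its guarantee if it is replaced by sampling on the decision boundary of the harmonic reconstruction.

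The factor $\log\Lambda$ in Theorem 1(b) and the exact dependence on $|C|$ remain open. The lower bounds do not cover methods that may sample far from the decision boundary, such as expected error minimization [5], or methods that reweight the graph after each sample [9]. It would also be useful to treat the bandlimited reconstruction used in the experiments of [1], which lacks the maximum principle behind Lemma 4.
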